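\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bPhi}{\overline\Phi}
\allowdisplaybreaks

\title{Short Proofs of Gaussian Approximation and Moderate Deviations for Poisson Shot Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two main theorems of Khabou and Torrisi \cite{KT} on the first Poisson chaos. If the kernel has unit $L^2$ norm and third absolute moment $\beta$, the Wasserstein and Kolmogorov distances to the standard Normal law are at most $\beta$ and $3\beta$. Both bounds are read off one formula, with no smoothing inequality and no induction. Under the factorial moment condition of \cite{KT}, we then obtain moderate deviations, Bernstein-type concentration and Normal approximation with Cram\'er correction without using the Saulis--Statulevi\v cius lemmas. We also recover the application to compound Poisson cluster processes when the region of the centers and the observation window are nested. For arbitrary regions, we show that the Wasserstein bound stated for that application can fail.
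\end{abstract}

\section{Introduction}

A Poisson shot noise adds up the random effects of the points of a Poisson process. Aggregate insurance claims, wireless interference and the counts of a linear Hawkes process all have this form. Once centered, a square integrable shot noise belongs to the first Poisson chaos. Khabou and Torrisi \cite{KT} base their study of these models on two theorems about that chaos. Their Theorem 4.1 bounds the Wasserstein and Kolmogorov distances to the Normal law, and is deduced from the second order Poincar\'e inequalities of \cite{LPS}. Their Theorem 4.3 gives three kinds of tail estimates, and is deduced from the diagram formulas of \cite{ST} and the cumulant theory of \cite{SS}. (We use the numbering of the arXiv version of \cite{KT}.) Here we prove both theorems in full, starting from the isometry, Mecke and exponential formulas for Poisson integrals (see Theorems \ref{thm:gauss} and \ref{thm:tails}).

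Other proofs of the Gaussian approximation bounds are known. The Wasserstein bound is in \cite{PSTU}. It also follows from Goldstein's zero-bias inequality \cite{Go}, and both derivations use the second derivative estimate for Stein's equation with Lipschitz data. A third moment bound on the Kolmogorov distance goes back to Lane \cite{La}. Such a bound is quickly obtained if one grants Esseen's smoothing inequality, or the Berry--Esseen theorem itself \cite{Mi}. Refinements of the latter route give much smaller constants than ours, for instance $0.3051$ for Poisson random sums \cite{KS}. The work then lies in the quoted result, which is proved by Fourier inversion and smoothing, by smoothing and induction (see \cite{Ve} for both), or by a concentration inequality with a truncation parameter \cite[Section 2.3]{Ch}.

The last of these arguments is the closest to ours, and we borrow its comparison with the zero-biased variable of \cite{GR}. We also use the known fact that an infinitely divisible variable is zero-biased by adding an independent increment \cite{AH,Da}; see also the account of work of Goldstein and Schmock in \cite{GK}. Our simplification has two parts. The concentration inequality is replaced by the exchange of the increment with an independent copy, which takes one display. The Wasserstein bound is obtained by integrating the formula that gives the Kolmogorov bound, so that no second Stein equation has to be studied.

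The larger saving is in the tail estimates. The Cram\'er correction in \cite{KT} rests on a lemma of Rudzkis, Saulis and Statulevi\v cius, whose proof fills some twenty pages in the modern account \cite[Sections 7 and 8]{DJS}. That lemma applies to arbitrary random variables with suitably bounded cumulants. For a first chaos it can be avoided, because discarding the large jumps and tilting the measure produces another first chaos, to which Theorem \ref{thm:gauss} applies. Truncation and Cram\'er's tilting are classical for sums of independent variables \cite{IL}. For the Bernstein-type inequality we use a short variant of the truncated exponential argument of Bentkus and Rudzkis (see \cite{DJS,SS}). The passage from tails to moderate deviations is the usual one \cite{DE}.

Section \ref{sec:model} fixes the setting and Section \ref{sec:informal} outlines the arguments. The two theorems are proved in Section \ref{sec:main}. They are applied to shot noises in Section \ref{sec:shot} and to cluster and Hawkes processes in Section \ref{sec:cluster}. After the concluding Section \ref{sec:conclusion}, three elementary lemmas are proved in Section \ref{sec:lemmas}.

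\section{Poisson integrals and shot noise random variables}\label{sec:model}

Let $\Pi$ be a Poisson measure on a measurable space $A$, with $\sigma$-finite mean measure $\alpha$. The first chaos consists of the compensated integrals
\[
I(f):=\int_A f\,\dd(\Pi-\alpha),\qquad f\in L^2(\alpha).
\]
They are defined pathwise when $f$ is also integrable, and satisfy $\E I(f)=0$ and $\E I(f)^2=\int f^2\dd\alpha$. We use two further textbook facts \cite{LP}. The Mecke formula states that
\begin{equation}\label{eq:mecke}
\E\int_A h(a,\Pi)\,\Pi(\dd a)=\int_A\E h(a,\Pi+\delta_a)\,\alpha(\dd a)
\end{equation}
whenever the right-hand side is finite for $|h|$. The exponential formula states that, if $f\in L^2(\alpha)$, $z\in\mathbb C$ and $(\operatorname{Re}z)f$ is bounded above, then
\begin{equation}\label{eq:exp}
\E e^{zI(f)}=\exp\int_A(e^{zf}-1-zf)\,\dd\alpha .
\end{equation}
(For $f_n:=f\ind_{\{|f|>1/n\}}$ this is the transform of a compound Poisson law. It passes to the limit because $e^{zI(f_n)}$ is bounded in $L^2$.)

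For a shot noise one takes $A=\R^d\times\mathbf Z$, with $\mathbf Z$ a space of marks, and $\alpha(\dd x,\dd z)=\lambda(x)\dd x\,\mathbb Q(\dd z)$, with $\lambda$ locally integrable and $\mathbb Q$ a probability measure. If $(X_n,Z_n)$ are the points of $\Pi$, $C$ is a Borel set and $(x,z)\mapsto H(C-x,z)$ is measurable, the shot noise is
\begin{equation}\label{eq:shot}
S(C):=\sum_n H(C-X_n,Z_n).
\end{equation}

Throughout, $G$ is a standard Normal variable with density $\varphi$ and distribution function $\Phi$, and $\bPhi:=1-\Phi$. We write the Mills ratio as
\begin{equation}\label{eq:mills}
r(w):=\frac{\bPhi(w)}{\varphi(w)}=\int_0^\infty e^{-ws-s^2/2}\,\dd s,\qquad w\in\R .
\end{equation}

\section{Informal description of the proofs}\label{sec:informal}

Let $F=I(f)$ have variance one.

\noindent$(i)$ There is a variable $Y$, independent of $F$, such that $\E Fg(F)=\E g'(F+Y)$. This identity forces $F+Y$ to have a density bounded by $1/2$ and to be nearly Normal when $\E|Y|$ is small. To return from $F+Y$ to $F$, we must show that $F$ is rarely within $|Y|$ of a given point. We take two independent copies of $Y$. The larger one bounds the distance to the point, and the smaller one is added to $F$ to produce the bounded density.

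\noindent$(ii)$ Under the moment condition, $F$ need not have exponential moments. With overwhelming probability, however, $\Pi$ has no point at which $f$ exceeds a certain level $D$. Deleting such points and tilting only changes the mean measure from $\alpha$ to $e^{tf}\ind_{\{f\le D\}}\alpha$. The Kolmogorov bound from $(i)$, applied to this measure, gives the Cram\'er correction.

\section{Gaussian approximation and moderate deviations of the first chaos}\label{sec:main}

Given $f$ with $\|f\|_{L^2(\alpha)}=1$, put $F:=I(f)$, so that $\E|F|\le1$. Let $J$ have the law of $f$ under the probability measure $f^2\dd\alpha$, and let $U$ be uniform on $[0,1]$. We take $F,J,U$ independent and set $Y:=UJ$.

\subsection{Bounds on the Wasserstein and Kolmogorov distances}

The distance $d_W(F,G)$ is the supremum of $|\E h(F)-\E h(G)|$ over $1$-Lipschitz functions $h$, and $d_K(F,G):=\sup_x|\P(F\le x)-\Phi(x)|$. Integration by parts gives
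\begin{equation}\label{eq:dW}
d_W(F,G)\le\int_\R|\P(F\le x)-\Phi(x)|\,\dd x .
\end{equation}

\begin{Theorem}\label{thm:gauss}
If $\|f\|_{L^2(\alpha)}=1$ and $\beta:=\int|f|^3\dd\alpha$, then
\[
d_W(I(f),G)\le\beta\qquad\text{and}\qquad d_K(I(f),G)\le3\beta .
\]
\end{Theorem}

This implies \cite[Theorem 4.1]{KT}. The Wasserstein bound there is the same, and the Kolmogorov bound is
\[
\Big(1+\tfrac12\max\big\{4,(4\kappa_4+2)^{1/4}\big\}\Big)\beta+\sqrt{\kappa_4}\ \ge\ 3\beta,
\qquad \kappa_4:=\int f^4\dd\alpha .
\]

We need the zero-bias identity and some standard properties of Stein's function for a half-line. Both lemmas are proved in Section \ref{sec:lemmas}.

\begin{Lemma}\label{le:bias}
For every Lipschitz function $g$, and any Borel version of $g'$, we have $\E Fg(F)=\E g'(F+Y)$.
\end{Lemma}

\begin{Lemma}\label{le:stein}
Put $g_x(w):=\Phi(w\wedge x)\bPhi(w\vee x)/\varphi(w)$ and $\psi_x(w):=wg_x(w)$. Then $g_x$ is Lipschitz, with derivative $\psi_x+\ind_{(-\infty,x]}-\Phi(x)$ away from $x$. Moreover, for $w,y\in\R$,
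\[
\int_\R|\psi_x(w+y)-\psi_x(w)|\,\dd x=|y|,\qquad
\sup_x|\psi_x(w+y)-\psi_x(w)|\le(2+|w|)|y| .
\]
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
We may assume $\beta<\infty$, and we note that $\E|Y|=\beta/2$. Lemma \ref{le:bias} with $g=g_x$ gives
\begin{equation}\label{eq:master}
\P(F\le x)-\Phi(x)=\E\big[\psi_x(F)-\psi_x(F+Y)\big]+\E\big[\ind_{\{F\le x\}}-\ind_{\{F+Y\le x\}}\big].
\end{equation}
Each bracket has $L^1(\dd x)$ norm $|Y|$. So \eqref{eq:dW} yields $d_W(F,G)\le2\E|Y|=\beta$.

Now fix $x$. The first expectation in \eqref{eq:master} has modulus at most $(2+\E|F|)\E|Y|\le3\E|Y|$. The second has modulus at most $\P(0\le R\le|Y|)$, where $R=\pm(F-x)$ with a suitable sign. The indicator of $[a,b]$ has a primitive $g$ with $|g|\le(b-a)/2$, so Lemma \ref{le:bias} gives
\begin{equation}\label{eq:density}
\P(a\le F+Y\le b)=\E Fg(F)\le(b-a)/2 .
\end{equation}
Let $Y'$ be a copy of $Y$ independent of $(F,Y)$. Since $(F,Y,Y')$ and $(F,Y',Y)$ have the same law,
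\begin{equation}\label{eq:swap}
\begin{aligned}
\P(0\le R\le|Y|\vee|Y'|)&\le2\,\P\big(0\le R\le|Y'|,\ |Y|\le|Y'|\big)\\
&\le2\,\P\big(-|Y'|\le\pm(F+Y-x)\le2|Y'|\big)\le3\E|Y| .
\end{aligned}
\end{equation}
The last step is \eqref{eq:density}, used conditionally on $Y'$. Hence $d_K(F,G)\le6\E|Y|=3\beta$.
\end{proof}

\subsection{Moderate deviations, concentration and Cram\'er correction}

\begin{Definition}\label{def}
Let $\gamma\ge0$, $\Delta_\ell>0$ and $D_\ell:=\Delta_\ell^{1/(1+2\gamma)}$. We consider three properties of a sequence of random variables $\{F_\ell\}$.

\noindent$(1)$ $\mathbf{MDP}(\gamma,\{\Delta_\ell\})$: whenever $a_\ell\to\infty$ and $a_\ell/D_\ell\to0$, every Borel set $\Gamma\subset\R$ satisfies
\[
-\inf_{y\in\Gamma^\circ}\frac{y^2}2\le\liminf_{\ell\to\infty}\frac{\log\P(F_\ell/a_\ell\in\Gamma)}{a_\ell^2}
\le\limsup_{\ell\to\infty}\frac{\log\P(F_\ell/a_\ell\in\Gamma)}{a_\ell^2}\le-\inf_{y\in\overline\Gamma}\frac{y^2}2 .
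\]
$(2)$ $\mathbf{BCI}(\gamma,\{\Delta_\ell\})$: for all $\ell$ and $x\ge0$,
\[
\P(|F_\ell|\ge x)\le2\exp\Big(-\frac14\min\Big\{\frac{x^2}{2^{1+\gamma}},(x\Delta_\ell)^{1/(1+\gamma)}\Big\}\Big).
\]
$(3)$ $\mathbf{NACC}(\gamma,\{\Delta_\ell\})$: there are $c_0,c_1,c_2>0$, depending on $\gamma$ alone, such that for all $\ell$, all $x\in[0,c_0D_\ell]$ and either sign,
\[
\P(\pm F_\ell\ge x)=e^{L}\,\bPhi(x)\Big(1+c_1\theta\,\frac{1+x}{D_\ell}\Big)
\quad\text{for some }|\theta|\le1,\ |L|\le\frac{c_2x^3}{D_\ell}.
\]
\end{Definition}

This is \cite[Definition 4.2]{KT} with two misprints removed. The Gaussian factor for the left tail is $\bPhi(x)$, as in \cite{ST}. The interval for $L$ is closed, since the open one is empty at $x=0$; for $x>0$ this only affects the value of $c_2$. The next statement is \cite[Theorem 4.3]{KT}.

\begin{Theorem}\label{thm:tails}
For each $\ell$, let $F_\ell$ be the compensated integral of $f_\ell$ with respect to a Poisson measure with $\sigma$-finite mean measure $\alpha_\ell$. Suppose that $f_\ell\in L^m(\alpha_\ell)$ for all $m\ge2$, that $\|f_\ell\|_{L^2(\alpha_\ell)}=1$, and that for some $\gamma\ge0$ and $\Delta_\ell>0$
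\begin{equation}\label{eq:hyp}
\Big|\int f_\ell^m\,\dd\alpha_\ell\Big|\le\frac{(m!)^{1+\gamma}}{\Delta_\ell^{m-2}},\qquad m\ge3 .
\end{equation}
Then $\{F_\ell\}$ has the three properties of Definition \ref{def}.
\end{Theorem}

We omit the index $\ell$ when it is fixed. All constants implied by $O(\cdot)$ depend on $\gamma$ alone. The following lemma, proved in Section \ref{sec:lemmas}, is a form of the known passage from factorial moment bounds to Linnik's condition (compare \cite[Section 2.4]{DJS}).

\begin{Lemma}\label{le:linnik}
Under the assumptions of Theorem \ref{thm:tails}, if $D\ge1$ then
\[
\int|f|^3e^{D\min(|f|,D)/4}\,\dd\alpha=O(1/D).
\]
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:tails}]
Steps 1 and 2 give $\mathbf{NACC}$. As $-f$ also satisfies \eqref{eq:hyp}, it suffices there to treat the right tail.

\smallskip\noindent{\it Step 1: Removing the large jumps.}
Suppose that $D\ge1$, and put
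\[
\widetilde F:=F-\int_{\{f>D\}}f\,\dd\Pi=I(f\ind_{\{f\le D\}})-b,\qquad b:=\int_{\{f>D\}}f\,\dd\alpha\ge0 .
\]
By Lemma \ref{le:linnik}, $\int_{\{f>D\}}f^j\dd\alpha=O(e^{-D^2/4}/D)$ for $j=0,1,2$. In particular,
\begin{equation}\label{eq:trunc}
\P(F\ne\widetilde F)\le\alpha(f>D)=O(e^{-D^2/4}/D).
\end{equation}
For $\operatorname{Re}z\ge0$, formula \eqref{eq:exp} gives $\E e^{z\widetilde F}=e^{K(z)}$, where
\[
K(z):=-bz+\int_{\{f\le D\}}(e^{zf}-1-zf)\,\dd\alpha .
\]
We have $K(0)=0$, $K'(0)=-b=O(1/D)$ and $K''(0)=1+O(1/D)$. For $0\le t\le D/4$, Lemma \ref{le:linnik} also gives
\begin{equation}\label{eq:third}
|K'''(t)|\le\int_{\{f\le D\}}|f|^3e^{tf}\,\dd\alpha=O(1/D).
\end{equation}
Integrating, we find on the same interval
\begin{equation}\label{eq:taylor}
K''(t)=1+O\Big(\frac{1+t}D\Big),\quad K'(t)=t+O\Big(\frac{1+t^2}D\Big),\quad K(t)=\frac{t^2}2+O\Big(\frac{1+t^3}D\Big).
\end{equation}
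We can therefore fix $c_0\in(0,1/12]$, depending on $\gamma$ alone, such that $D\ge1/c_0$ implies $b\le1/2$ and $1/2\le K''\le2$ on $[0,3c_0D]$.

\smallskip\noindent{\it Step 2: Tilting.}
Let $0\le x\le c_0D$. If $D<1/c_0$, then $x\le1$, and the claim holds with $L=0$ as soon as $c_1\ge1/(c_0\bPhi(1))$. So assume $D\ge1/c_0$, which gives $2x+1\le3c_0D\le D/4$.

Since $K'(0)\le x\le K'(2x+1)$, there is $t\in[0,2x+1]$ with $K'(t)=x$. As $K''\le2$, we have $t\ge x/2$. Put
\[
\sigma:=\sqrt{K''(t)},\qquad u:=t\sigma\ge x/3,\qquad\Lambda:=K(t)-tx+x^2/2 .
\]
By \eqref{eq:taylor}, both $t-x$ and $u-x$ are $O((1+x^2)/D)$. Since also $|t-x|\le1+x$,
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{(t-x)^2}2+O\Big(\frac{1+x^3}D\Big)=O\Big(\frac{1+x^3}D\Big).
\end{equation}

Under the probability $\dd\P_t:=e^{t\widetilde F-K(t)}\dd\P$ we have, for real $s$,
\[
\E_te^{is(\widetilde F-x)}=e^{K(t+is)-K(t)-isK'(t)}=\exp\int_{\{f\le D\}}(e^{isf}-1-isf)\,e^{tf}\dd\alpha .
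\]
So, under $\P_t$, the variable $W:=(\widetilde F-x)/\sigma$ is distributed as a first chaos of variance one, with kernel $f/\sigma$ and mean measure $e^{tf}\ind_{\{f\le D\}}\alpha$. By Theorem \ref{thm:gauss} and \eqref{eq:third}, its Kolmogorov distance to $G$ is $O(1/D)$. The function $w\mapsto e^{-uw}\ind_{\{w\ge0\}}$ takes values in $[0,1]$ and its superlevel sets are intervals. Hence
\[
\P(\widetilde F\ge x)=e^{K(t)-tx}\,\E_t\big[e^{-uW}\ind_{\{W\ge0\}}\big]
=e^{K(t)-tx}\Big(\frac{r(u)}{\sqrt{2\pi}}+O(1/D)\Big).
\]

Two substitutions can be made within this error term. First, $K(t)\ge-t/2$ by convexity, so $K(t)-tx\ge-(2x+1)^2/2\ge-D^2/32$. By \eqref{eq:trunc} we may thus replace $\P(\widetilde F\ge x)$ by $\P(F\ge x)$. Second, \eqref{eq:mills} gives $|r'(v)|\le\min(1,v^{-2})$ for $v>0$, so
\[
|r(u)-r(x)|\le|u-x|\min(1,9/x^2)=O(1/D),
\]
and we may replace $r(u)$ by $r(x)$. Restricting \eqref{eq:mills} to $s\le1/(1+x)$ shows that $1/r(x)\le e(1+x)$. We conclude that
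\[
\P(F\ge x)=e^{\Lambda}\varphi(x)\big(r(x)+O(1/D)\big)=e^\Lambda\,\bPhi(x)\Big(1+O\Big(\frac{1+x}D\Big)\Big).
\]
Take $L:=\Lambda x^3/(1+x^3)$. By \eqref{eq:Lambda}, $L=O(x^3/D)$ and $e^{\Lambda-L}=1+O(1/D)$. This proves $\mathbf{NACC}$.

\smallskip\noindent{\it Step 3: Moderate deviations.}
For fixed $y>0$, $\mathbf{NACC}$ at $x=a_\ell y$ gives
\[
a_\ell^{-2}\log\P(\pm F_\ell\ge a_\ell y)\longrightarrow-y^2/2 .
\]
The upper bound follows by taking for $y$ the distance from $0$ to $\Gamma$; it is trivial if this distance is zero or $\Gamma$ is empty. By subtraction, the same limit holds for $\P(y\le\pm F_\ell/a_\ell<y+\varepsilon)$, for every $\varepsilon>0$. This gives the lower bound, because the nonzero points of $\Gamma^\circ$ are dense in $\Gamma^\circ$.

\smallskip\noindent{\it Step 4: Concentration.}
Put $q:=\min\{x^2/2^{1+\gamma},(x\Delta)^{1/(1+\gamma)}\}$. We must show that $\P(|F|\ge x)\le2e^{-q/4}$, which is trivial for $q\le1$. For $1\le q\le12$ we have $e^{q/4}\le4q$ by convexity, so Chebyshev's bound $1/x^2\le1/(2q)$ suffices. Let then $q>12$, and put
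\[
t:=\frac q{2x},\qquad p(w):=\sum_{0\le n\le q,\ n\text{ even}}\frac{w^n}{n!},\qquad\kappa_m:=\int f^m\dd\alpha .
\]
Note that $tq^\gamma/\Delta\le1/2$ and $2^\gamma t^2\le q/8$. For $3\le m\le q$ we have $m!\le2q^{m-2}$, so \eqref{eq:hyp} yields $|\kappa_m|t^m/m!\le2^\gamma t^2\,2^{-(m-2)}$.

By \eqref{eq:exp}, the characteristic function of $F$ is smooth. Thus $F$ has all moments, and $\sum_n\E F^nz^n/n!=\exp\sum_{m\ge2}\kappa_mz^m/m!$ as formal power series. The coefficients of degree at most $q$ involve only the $\kappa_m$ with $m\le q$. Therefore
\[
\E p(tF)\le\exp\sum_{2\le m\le q}\frac{|\kappa_m|t^m}{m!}\le\exp\Big(\frac{t^2}2+2^\gamma t^2\Big)\le e^{3q/16}.
\]
If $N$ is a Poisson variable with mean $q/2$, then Chebyshev's inequality gives
\[
p(q/2)\ge\cosh(q/2)-e^{q/2}\,\P(N>q)\ge e^{q/2}\Big(\frac12-\frac2q\Big)\ge\frac{e^{q/2}}3 .
\]
The polynomial $p$ is positive, even, and increasing on $[0,\infty)$. By Markov's inequality,
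\[
\P(|F|\ge x)\le\frac{\E p(tF)}{p(q/2)}\le3e^{-q/16}e^{-q/4}\le2e^{-q/4}.\qedhere
\]
\end{proof}

\section{Application to Poisson shot noises}\label{sec:shot}

For the shot noise \eqref{eq:shot} and $m\ge2$, put
\[
\mu_m:=\int_{\R^d}\int_{\mathbf Z}|H(C-x,z)|^m\,\mathbb Q(\dd z)\lambda(x)\,\dd x,\qquad\beta_m:=\frac{\mu_m}{\mu_2^{m/2}} .
\]
Assume $0<\mu_2<\infty$, and let $T(C):=(S(C)-\E S(C))/\sqrt{\mu_2}$. The numerator is understood as a compensated integral if the kernel is not integrable. The next corollary contains Theorems 5.1 and 5.3 of \cite{KT}.

\begin{Corollary}\label{cor:shot}
If $0<\mu_2<\infty$, then $d_W(T(C),G)\le\beta_3$ and $d_K(T(C),G)\le3\beta_3$. A sequence of such variables has the three properties of Definition \ref{def} if its $\ell$-th term satisfies $\beta_m\le(m!)^{1+\gamma}/\Delta_\ell^{m-2}$ for all $m\ge3$.
\end{Corollary}

\begin{proof}
Apply Theorems \ref{thm:gauss} and \ref{thm:tails} to $f(x,z):=H(C-x,z)/\sqrt{\mu_2}$.
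\end{proof}

\section{Application to compound cluster and Hawkes processes}\label{sec:cluster}

Let the centers form a Poisson process of constant intensity $\lambda>0$ on a Borel set $B\subset\R^d$. Each center carries an independent copy of a cluster of $Z\ge1$ points, at displacements $\xi_0=0,\xi_1,\dots,\xi_{Z-1}$. The points bear independent marks $M_k$, distributed as $M$ and independent of the positions. The total mark $V(C)$ of the points in $C$ is the shot noise with kernel $\sum_kM_k\ind_C(x+\xi_k)$. We write $|\cdot|$ for Lebesgue measure.

\begin{Corollary}\label{cor:cluster}
Suppose that $|B\cap C|>0$, $\min(|B|,|C|)<\infty$, $\E Z^2<\infty$ and $0<\E M^2<\infty$. Then Corollary \ref{cor:shot} applies to $V(C)$, with
\[
\beta_m\le\rho\,\frac{\E|M|^m\,\E Z^m}{(\E M^2)^{m/2}(\lambda|B\cap C|)^{m/2-1}},\qquad\rho:=\frac{\min(|B|,|C|)}{|B\cap C|}.
\]
\end{Corollary}

\begin{proof}
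Let $n(x):=\sum_k\ind_C(x+\xi_k)$. Then $\ind_C(x)\le n(x)\le Z$ and $\int_Bn(x)\dd x\le Z\min(|B|,|C|)$. Given the positions, the kernel is a sum of $n(x)$ independent marks. Its second moment is therefore at least $n(x)\E M^2$, and its $m$-th absolute moment is at most $n(x)^m\E|M|^m\le n(x)Z^{m-1}\E|M|^m$. Integration gives
\[
\mu_2\ge\lambda|B\cap C|\,\E M^2,\qquad\mu_m\le\lambda\min(|B|,|C|)\,\E|M|^m\,\E Z^m .\qedhere
\]
\end{proof}

If $C\subset B$ or $B\subset C$, then $\rho=1$ and we recover Corollaries 6.1 and 6.3 of \cite{KT}. This covers Hawkes processes observed on $(0,T]$, whether stationary or started from an empty history.

\begin{Remark}\label{re:counter}
Corollary 6.1 of \cite{KT} asserts the Wasserstein bound without the factor $\rho$ whenever $0<|B\cap C|<\infty$. In that generality it is false. Take $d=1$, $\lambda=1$, $M\equiv1$, $B=[-n^3,n]$ and $C=[0,\infty)$. With probability $n^{-3}$, let a center have $n$ further points, at displacements $n^3+1,\dots,n^3+n$; otherwise let it have none. Then $\E Z^3\le9$ and $|B\cap C|=n$, so the asserted bound is at most $9/\sqrt n$.

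However, $V(C)=N_1+nN_2$, where $N_1$ counts the centers in $[0,n]$ and $N_2$ counts the large clusters. These are Poisson variables with means $n$ and $1+n^{-2}$. The variance of $N_1/n$ tends to zero, so the standardized $V(C)$ converges in law to a centered Poisson variable of parameter one, and not to $G$. The error is in the proof of \cite[Lemma 6.2]{KT}, where an indicator raised to the power zero is replaced by the indicator itself.
\end{Remark}

For nested sets, the constants of \cite[Corollary 7.4]{KT} on compound Hawkes processes also have a short derivation.

\begin{Corollary}
Let $Z$ be the total progeny of a Galton--Watson process with one ancestor and Poisson offspring of mean $h\in(0,1)$, and put $\nu:=h-1-\log h$. Suppose that $0<\E M^2<\infty$ and $\E|M|^m\le(m!)^\gamma(\E M^2)^{m/2}$ for all $m\ge3$ and some $\gamma\ge0$. For each $\ell$, let $\lambda_\ell>0$ and let $B_\ell,C_\ell$ be nested, with $0<|B_\ell\cap C_\ell|<\infty$. Then the standardized variables $V_\ell(C_\ell)$ have the three properties of Definition \ref{def}, with
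\[
\Delta_\ell:=h\min(1,\nu)^3\sqrt{\lambda_\ell|B_\ell\cap C_\ell|}.
\]
\end{Corollary}

\begin{proof}
Let $Z^{(n)}$ count the first $n$ generations, and put $s_n:=\E e^{\nu Z^{(n)}}$. Then $s_0=1$ and $s_{n+1}=e^{\nu+h(s_n-1)}$. This increasing map fixes $1/h$, so $s_n\le1/h$ for all $n$, and $\E e^{\nu Z}\le1/h$. For $m\ge3$ it follows that
\[
\E Z^m\le\frac{m!}{h\nu^m}\le\frac{m!}{(h\min(1,\nu)^3)^{m-2}} .
\]
Now apply Corollary \ref{cor:cluster} with $\rho=1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Two features of the first chaos account for the brevity of these proofs. Its zero-bias increment is independent of it, which permits the exchange in \eqref{eq:swap}. Up to centering and scaling, its laws are also preserved by the removal of large jumps and by tilting, which turns the Kolmogorov bound into a tail estimate. The arguments use both features, and so they do not replace the results of \cite{LPS} and \cite{SS} for nonlinear Poisson functionals.

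\section{Proofs of Lemmas \ref{le:bias}, \ref{le:stein} and \ref{le:linnik}}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{le:bias}}

Let $f_n:=f\ind_{\{|f|>1/n\}}\in L^1(\alpha)\cap L^2(\alpha)$ and $F_n:=I(f_n)$. An extra point at $a$ adds $f_n(a)$ to $F_n$, so \eqref{eq:mecke} gives
\[
\E F_ng(F_n)=\int f_n(a)\,\E\big[g(F_n+f_n(a))-g(F_n)\big]\,\alpha(\dd a).
\]
We have $F_n\to F$ in $L^2$, and the integrand is dominated by a multiple of $f^2$. Letting $n\to\infty$, and noting that $J\neq0$ almost surely, we get
\[
\E Fg(F)=\E\,\frac{g(F+J)-g(F)}J=\E g'(F+UJ).\tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{le:stein}}

We have $g_x(w)=\bPhi(x)r(-w)$ for $w\le x$ and $g_x(w)=\Phi(x)r(w)$ for $w\ge x$. The formula for $g_x'$ follows from $r'(w)=wr(w)-1$.

By \eqref{eq:mills}, $r$ is decreasing and convex, so $wr(w)=1+r'(w)$ is increasing and less than $1$. Hence $\psi_x$ is increasing on $\R$, with values in $[-\bPhi(x),\Phi(x)]$, and so $|g_x'|\le1$. Also $0\le g_x(w)\le r(|w|)\le r(0)=\sqrt{\pi/2}<2$. The uniform bound now follows from
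\[
\psi_x(w+y)-\psi_x(w)=y\,g_x(w+y)+w\big(g_x(w+y)-g_x(w)\big).
\]

Finally, $\int_{-\infty}^w\Phi=\varphi(w)+w\Phi(w)$ and $\int_w^\infty\bPhi=\varphi(w)-w\bPhi(w)$. These give $\int_\R g_x(w)\dd x=1$, and so $\int_\R\psi_x(w)\dd x=w$. The difference $\psi_x(w+y)-\psi_x(w)$ has the sign of $y$ for every $x$. Its modulus therefore integrates to $|y|$.\hfill$\square$

\subsection{Proof of Lemma \ref{le:linnik}}

Put $Q:=(\Delta|J|)^{1/(1+\gamma)}$. For even $n\ge0$, Jensen's inequality and \eqref{eq:hyp} give
\[
\E Q^n\le\Big(\Delta^n\int f^{n+2}\dd\alpha\Big)^{1/(1+\gamma)}\le(n+2)! .
\]
Thus $\E e^{Q/2}\le2\E\cosh(Q/2)\le2\sum_{n\ge0}(n+1)(n+2)2^{-n}=32$. Since $\Delta=D^{1+2\gamma}$, we have
\[
Q=D^2(|J|/D)^{1/(1+\gamma)}\ge D\min(|J|,D).
\]
The integral in the lemma is therefore at most $\E|J|e^{Q/4}=\Delta^{-1}\E Q^{1+\gamma}e^{Q/4}$. This is $O(1/D)$, because $Q^{1+\gamma}=O(e^{Q/4})$ and $\Delta\ge D$.\hfill$\square$

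\end{document}
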